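\documentclass[twocolumn]{autart}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\usepackage{enumerate}
\usepackage{booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cC}{\mathcal C}

\begin{document}

\begin{frontmatter}

\title{Primal-dual algorithm for distributed optimization over digraphs: Exact gain region and worst-case rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the continuous-time primal-dual algorithm on strongly connected, possibly weight-unbalanced digraphs, for smooth nonconvex local costs whose sum is $\mu$-strongly convex. Li, Antsaklis and Lin proved exponential convergence when the gradient gain is below a bound of order $\mu$. We replace this bound by a necessary and sufficient condition. For every condition number and every level of algebraic connectivity, we determine all gains for which the algorithm converges on every admissible graph and for all admissible costs. For all other gains, a quadratic problem has a periodic orbit. In particular, the gradient gain need not shrink with $\mu$. We then compute the worst-case rate to first order as $\mu\to0$, and find that it is at least three quarters of the rate of the centralized gradient flow. The analysis combines a resolvent bound for nonnormal Laplacians with a dissipation inequality that exploits strong convexity on the consensus subspace alone.
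\end{abstract}

\end{frontmatter}

\section{Introduction}

In distributed optimization, a group of agents minimizes a sum of private costs by exchanging information with neighbors. The problem arises in estimation, power systems and learning \cite{yang2019}, and the primal-dual flow of \cite{wang2010} is one of its basic algorithms. On digraphs this flow can diverge even for convex costs. Gharesifard and Cort\'es \cite{gharesifard2014} restored convergence on weight-balanced digraphs by enlarging a gain. On undirected graphs, local convexity has been removed for related algorithms, under strong convexity of the sum \cite{lee2022}, the restricted secant inequality \cite{yi2019,chakrabarti2023}, or the Polyak--{\L}ojasiewicz (P{\L}) inequality \cite{yi2022}. The discrete-time method of \cite{yi2022} admits parameters that are independent of the P{\L} constant.

Dissipativity and integral quadratic constraints offer a modular way to study such algorithms \cite{megretski1997,lessard2016}. The closest work to ours is that of Li, Antsaklis and Lin \cite{li2026}, who treated nonconvex local costs and weight-unbalanced digraphs together. Let $\alpha$, $\beta$ and $\gamma$ be the proportional, integral and gradient gains. Their main result \cite[Theorem~2]{li2026} gives exponential convergence if $\alpha^2>4\beta$ and $\gamma$ is small relative to the connectivity. The bound on $\gamma$ is of the order of the strong convexity modulus $\mu$ of the global cost, so the certified rate is $O(\mu^2)$ as $\mu\to0$.

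These convergence theorems give sufficient conditions. Exact results have recently appeared for other methods on undirected graphs. Tian, Chai and Xu \cite{tian2026} found the worst-case rates of two gradient tracking methods when every local cost is strongly convex. Zhang et al.\ \cite{zhang2026} obtained exact gain bounds for a gradient iteration on bipartite graphs, for nonconvex costs that have a common stationary point and share one nonlinear term up to sign. We know of no exact result for general nonconvex local costs on digraphs.

This paper gives such a result under the hypotheses of \cite{li2026}. Let $\ell$ be the weighted smoothness constant of the local costs, and $\rho$ a lower bound on the generalized algebraic connectivity. There are two contributions.

\begin{itemize}
\item For all $0<\mu<\ell$ and $\rho>0$, we determine the exact set of gains that guarantee convergence, including its boundary (Theorem~\ref{thm:exact}). The worst case over nonlinear costs and unbalanced digraphs turns out to be quadratic and balanced. The gains that work for every $\mu$ are precisely those with
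$$\gamma^2\ell^2\le\rho^2\min\{\beta,\ \alpha^2-4\beta\}.$$

\item When this inequality is strict, the worst-case rate is
$$\frac{\gamma\mu}{4}\bigg(3+\sqrt{1-\frac{\gamma^2\ell^2}{\beta\rho^2}}\bigg)+O(\mu^2)$$
as $\mu\to0$ (Theorem~\ref{thm:rate}). The guaranteed rate thus improves from order $\mu^2$ to order $\mu$, with the best constant.
\end{itemize}

Section~2 collects background material, and Section~3 states the problem. Section~4 contains the results and their proofs. Section~5 evaluates the bounds on an example, and Section~6 concludes.

\section{Preliminaries}

This section fixes notation and recalls the facts used below.

\emph{Notation}: The imaginary unit is $\jj$, and complex square roots have nonnegative real part. The symbols $|\cdot|$, $\otimes$, $(\cdot)^{\mathsf H}$ and $\bm 1_N$ denote the Euclidean norm, the Kronecker product, the conjugate transpose and the all-ones vector.

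\emph{Convex Analysis}: A function $\phi$ is $\nu$-strongly convex if $\phi-\frac\nu2|\cdot|^2$ is convex. If it is also differentiable, it satisfies the P{\L} inequality $|\nabla\phi|^2\ge2\nu(\phi-\min\phi)$. We use Danskin's theorem \cite[Prop.~B.25]{bertsekas1999} in the following form. Let $\varphi(p,\xi)$ be continuous, and convex and differentiable in $p$, with $\xi$ in a compact set. Then $\max_\xi\varphi(p,\xi)$ is convex in $p$, and it has the gradient $\nabla_p\varphi(p,\xi)$ wherever the maximizer $\xi$ is unique.

\emph{Graph Theory}: Let $\mathcal G$ be a digraph on $N\ge2$ nodes, with $a_{ij}>0$ if node $i$ listens to node $j\ne i$, and $a_{ij}=0$ otherwise. Its Laplacian is given by $(L_Gx)_i=\sum_ja_{ij}(x_i-x_j)$. The next lemma is from \cite{li2017}; see also \cite[Lemma~1]{li2026}.

\begin{lemma}\label{lem:graph}
If $\mathcal G$ is strongly connected, there is a unique positive vector $r$ with $r^\top L_G=0$ and $\bm 1_N^\top r=1$. With $R={\rm diag}\{r\}$, the generalized algebraic connectivity
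$$\rho(L_G)=\min_{r^\top x=0,\,x\ne0}\frac{x^\top RL_Gx}{x^\top Rx}$$
is positive.
\end{lemma}

We equip $\mathbb R^{Nm}$ with the inner product $\langle x,y\rangle=\sum_ir_ix_i^\top y_i$ and its norm $\|\cdot\|$. Let $\cC=\{\bm 1_N\otimes\xi:\xi\in\mathbb R^m\}$ be the consensus subspace, and let $\Pi$ and $\Pi_\perp$ be the orthogonal projections onto $\cC$ and $\cC^\perp$. The matrix $\bm L=L_G\otimes I_m$ satisfies $\bm L\Pi=\Pi\bm L=0$ and
\begin{equation}\label{accretive}
\re\langle\xi,\bm L\xi\rangle\ge\rho(L_G)\|\xi\|^2
\end{equation}
for all $\xi$ in the complexification $\cC^\perp_{\mathbb C}$ of $\cC^\perp$. In particular, $\bm L$ is invertible on $\cC^\perp$.

\emph{Dissipativity}: A system is dissipative for a given supply rate if some nonnegative function of its state, called a storage function, vanishes at the origin and has derivative at most the supply rate along all solutions.

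\section{Formulation and algorithm}

In this section, we describe the class of problems and the notion of convergence.

Agent $i$ holds a cost $f_i:\mathbb R^m\to\mathbb R$, and the network solves
\begin{equation}\label{form}
\min~\tilde f(x):=\sum\nolimits_{i=1}^Nf_i(x).
\end{equation}
Fix numbers $0<\mu<\ell$ and $\rho>0$.

\begin{assumption}\label{ass:graph}
$\mathcal G$ is strongly connected, with $\rho(L_G)\ge\rho$.
\end{assumption}

\begin{assumption}\label{ass:cost}
Each $f_i$ has an $r_i\ell$-Lipschitz gradient, and $\tilde f$ is $\mu$-strongly convex.
\end{assumption}

An \emph{instance} is a graph together with costs satisfying both assumptions, for any $N$ and $m$.

\begin{remark}
These are the hypotheses of \cite{li2026}. If $\nabla f_i$ is $l_i$-Lipschitz, take $\ell=\max_il_i/r_i$. Then $\mu\le\sum_il_i\le\ell$, and $\mu$ can be decreased if equality holds.
\end{remark}

Let $f(\bm x)=\sum_if_i(x_i)$, and let $\nabla\bar f(\bm x)$ have the blocks $\nabla f_i(x_i)/r_i$. This is the gradient of $f$ for the weighted inner product. The algorithm of \cite{li2026}, with gains $\alpha,\beta,\gamma>0$, is
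\begin{equation}\label{dyn}
\left\{\begin{aligned}
\dot{\bm x}&=-\gamma\nabla\bar f(\bm x)-\bm L\bm z-\alpha\bm L\bm x\\
\dot{\bm z}&=\beta\bm L\bm x.
\end{aligned}\right.
\end{equation}
Let $x^*$ solve (\ref{form}), and put $\bm x^*=\bm 1_N\otimes x^*$. Optimality gives $\nabla\bar f(\bm x^*)\in\cC^\perp$, and $\Pi\bm z$ is constant along (\ref{dyn}). Each solution therefore determines one equilibrium $(\bm x^*,\bm z^*)$ through
$$\bm L\bm z^*=-\gamma\nabla\bar f(\bm x^*),\qquad\Pi\bm z^*=\Pi\bm z(0).$$
Write $\eta=(\tilde x,\tilde z)=(\bm x-\bm x^*,\bm z-\bm z^*)$, so that $\tilde z\in\cC^\perp$. We say that (\ref{dyn}) \emph{converges exponentially with rate} $\kappa>0$ on an instance if there is $C$ such that all solutions satisfy $\|\eta(t)\|\le Ce^{-\kappa t}\|\eta(0)\|$.

\section{Main results}

In this section, we split the error dynamics into two subsystems and prove an inequality for each. We then derive the exact gain region and the worst-case rate.

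Throughout, we use the abbreviations
\begin{gather*}
D=\alpha^2-4\beta,\quad b=\beta\rho^2,\quad d=D\rho^2,\\
k=\gamma\ell,\quad\nu=\gamma\mu,\quad c=\sqrt{k^2-\nu^2},
\end{gather*}
and $P(s,\lambda)=s^2+\alpha\lambda s+\beta\lambda^2$. Completing the square gives
\begin{equation}\label{square}
4\beta P(\jj\omega,\lambda)=(2\beta\lambda+\jj\alpha\omega)^2+D\omega^2.
\end{equation}
If $D>0$, we let $\alpha_1,\alpha_2>0$ be the numbers with sum $\alpha$ and product $\beta$.

Let $\mathcal F$ be the set of functions $F$ on $\mathbb R^{Nm}$ such that $F(0)=0$, $\nabla F(0)=0$, $\nabla F$ is $k$-Lipschitz, and the restriction $\phi=F|_\cC$ is $\nu$-strongly convex. All these notions refer to the weighted inner product, so $\nabla\phi=\Pi\nabla F$ on $\cC$. The set $\mathcal F$ is convex, and by Assumption~\ref{ass:cost} it contains
$$F(\tilde x)=\gamma\big[f(\bm x^*+\tilde x)-f(\bm x^*)-\langle\nabla\bar f(\bm x^*),\tilde x\rangle\big].$$
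With $\bar x=\Pi\tilde x$ and $y=\Pi_\perp\tilde x$, the error dynamics is the interconnection of
\begin{align}
\Sigma:\ &\dot y=-\alpha\bm Ly-\bm L\tilde z-g,\quad\dot{\tilde z}=\beta\bm Ly,\label{sigma}\\
\Delta:\ &\dot{\bar x}=-\Pi\nabla F(\bar x+y),\quad g=\Pi_\perp\nabla F(\bar x+y).\label{delta}
\end{align}
This is the Lur'e system of \cite{li2026} with the integrator of the average moved into the nonlinear block. We study it for all $F\in\mathcal F$, and write $v=\dot{\bar x}$. Along solutions, $\nabla F(\tilde x)=g-v$ is locally Lipschitz in time. Hence, for almost all $t$,
\begin{equation}\label{lip}
\begin{aligned}
\|v\|^2+\|g\|^2&\le k^2(\|\bar x\|^2+\|y\|^2),\\
\|\dot v\|^2+\|\dot g\|^2&\le k^2(\|v\|^2+\|\dot y\|^2).
\end{aligned}
\end{equation}

Our first theorem describes the two subsystems.

\begin{theorem}\label{thm:diss}
Let Assumption~\ref{ass:graph} hold, and let $F\in\mathcal F$.
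\begin{enumerate}[i)]
\item For all $\omega,\sigma\in\mathbb R$ and $\xi\in\cC^\perp_{\mathbb C}$,
\begin{equation}\label{net}
\|P(\jj\omega,\bm L)\xi+\sigma\xi\|^2\ge(d\omega^2+4b\sigma)\|\xi\|^2.
\end{equation}
\item $\Delta$ has a storage function $S$ such that $0\le S(\bar x)\le2k\|\bar x\|^2$ and
\begin{equation}\label{avg}
\dot S\le c^2\|y\|^2-\|v\|^2-\nu^2\|\bar x\|^2.
\end{equation}
\end{enumerate}
\end{theorem}

\textbf{Proof.}
i) There is nothing to prove unless $D\omega^2+4\beta\sigma=\tau^2$ for some $\tau>0$. Define $M_\pm=2\beta\bm L+\jj(\alpha\omega\pm\tau)I$ on $\cC^\perp_{\mathbb C}$. By (\ref{square}),
$$M_+M_-=4\beta\big(P(\jj\omega,\bm L)+\sigma I\big).$$
By (\ref{accretive}), $\re\langle\xi,M_\pm\xi\rangle\ge2\beta\rho\|\xi\|^2$. Thus $M_\pm$ are invertible, and $\|M_\pm\xi-4\beta\rho\xi\|\le\|M_\pm\xi\|$. Equivalently, $\|I-4\beta\rho M_\pm^{-1}\|\le1$. The triangle inequality gives
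$$2\tau\|(M_+M_-)^{-1}\|=\|M_-^{-1}-M_+^{-1}\|\le\frac1{2\beta\rho}.$$
Hence $\|P(\jj\omega,\bm L)\xi+\sigma\xi\|\ge\rho\tau\|\xi\|$, which is (\ref{net}).

ii) Let $\phi_0=\phi-\frac\nu2\|\cdot\|^2$. Both $\phi_0$ and $\frac{k-\nu}2\|\cdot\|^2-\phi_0$ are convex and nonnegative on $\cC$. For $p\in\cC$, define
$$\Phi(p)=\max_{\xi\in\cC}\Big\{\phi_0(p+\xi)-\frac{c^2}{2\nu}\|\xi\|^2\Big\}.$$
We have $\phi_0(p+\xi)\le(k-\nu)(\|p\|^2+\|\xi\|^2)$ and $c^2/(2\nu)>k-\nu$. So $0\le\Phi(p)\le(k-\nu)\|p\|^2$, and the maximizers are locally bounded in $p$. The maximand is strongly concave in $\xi$, so the maximizer $\xi$ is unique. By Danskin's theorem, $\Phi$ is convex and differentiable, with
\begin{equation}\label{danskin}
\nabla\Phi(p)=\nabla\phi_0(p+\xi)=c^2\xi/\nu.
\end{equation}
Set
$$S(\bar x)=\nu\|\bar x\|^2+\frac{2c^4}{k^4}\Phi\Big(\frac{k^2\bar x}{c^2}\Big).$$
The bounds on $S$ follow from those on $\Phi$. Now take
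$$p=\frac{k^2\bar x+\nu v}{c^2},\quad\psi=\nabla\Phi(p),\quad\delta=v+\nu\bar x+\psi.$$
Since $\nabla\Phi$ is monotone and vanishes at $0$, we have $\langle\nabla\Phi(k^2\bar x/c^2),v\rangle\le\langle\psi,v\rangle$ and $\langle\psi,p\rangle\ge0$. Also, $c^2(v+\nu p)=k^2(v+\nu\bar x)$. Therefore
\begin{align*}
\dot S&\le2\nu\langle\bar x,v\rangle+\frac{2c^2}{k^2}\langle\psi,v+\nu p\rangle\\
&=2\nu\langle\bar x,v\rangle+2\langle\psi,v+\nu\bar x\rangle\\
&\le\|\delta\|^2-\|v\|^2-\nu^2\|\bar x\|^2.
\end{align*}
It remains to bound $\delta$. By (\ref{danskin}), the point $\zeta=p+\nu\psi/c^2\in\cC$ satisfies $\nabla\phi(\zeta)=\psi+\nu\zeta$. Substitution yields $\zeta-\bar x=\nu\delta/c^2$, and then
$$\Pi\big(\nabla F(\zeta)-\nabla F(\bar x+y)\big)=\psi+\nu\zeta+v=\frac{k^2\delta}{c^2}.$$
As $\nabla F$ is $k$-Lipschitz,
$$\frac{k^4}{c^4}\|\delta\|^2\le k^2\Big(\frac{\nu^2}{c^4}\|\delta\|^2+\|y\|^2\Big).$$
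This reduces to $\|\delta\|^2\le c^2\|y\|^2$, and (\ref{avg}) follows.
$\hfill\square$

\begin{remark}
Part i) requires neither normality of $L_G$ nor a bound on its norm. In part ii), comparing the gradients at $\bar x+y$ and $\bar x$ would give the constant $k^2$ in place of $c^2$. The comparison point $\zeta$ removes this loss, which is needed for exactness at each $\mu>0$. The function $\Phi$ is a sup-convolution as in \cite{lasry1986}, and monotonicity is used in the manner of Zames and Falb \cite{zames1968}.
\end{remark}

The next lemma constructs the extremal instances.

\begin{lemma}\label{lem:inst}
Let $\re\lambda=\rho$, and let $s\ne0$ satisfy one of
\begin{align}
P(s,\lambda)&=-ks,\label{char1}\\
(s+\nu)P(s,\lambda)&=s(k^2+\nu s).\label{char2}
\end{align}
Then some instance with quadratic costs and a weight-balanced digraph has a solution with $\|\eta(t)\|=e^{t\re s}\|\eta(0)\|\ne0$. This solution is periodic and nonconstant if $\re s=0$.
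\end{lemma}

\textbf{Proof.}
Take integers $n\ge(k+\nu)/(k-\nu)$ and $n_0\ge3$. Put $\varphi=2\pi/n_0$ and
$$w_\pm=\frac12\Big(\frac{\rho}{1-\cos\varphi}\pm\frac{{\rm Im}\,\lambda}{\sin\varphi}\Big).$$
Choose $n_0$ so large that $w_\pm>0$. The nodes are the $N=n_0^n$ points $i=(i_1,\dots,i_n)$ of $(\mathbb Z/n_0\mathbb Z)^n$. For each coordinate vector $\mathbf e_l$, node $i$ listens to $i\mp\mathbf e_l$ with weight $w_\pm$. This digraph is strongly connected and balanced, so $r_i=1/N$.

The characters $i\mapsto e^{\jj\varphi\,a\cdot i}$, $a\in(\mathbb Z/n_0\mathbb Z)^n$, form an orthogonal eigenbasis of $L_G$. Their eigenvalues have real parts $(w_++w_-)\sum_l(1-\cos\varphi a_l)$, so $\rho(L_G)=\rho$. For $a=\mathbf e_l$, the eigenvalue is $\lambda$. Hence the unit vectors $u_i=n^{-1/2}(e^{\jj\varphi i_l})_{l=1}^n\in\mathbb C^n$ satisfy
$$\sum_j(L_G)_{ij}u_j=\lambda u_i,\quad\sum_iu_i=0,\quad\sum_i\frac{u_iu_i^{\mathsf H}}N=\frac In.$$

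Identify $\mathbb R^{2n+2}$ with $\mathbb C\times\mathbb C^n$, and let $f_i(x)=x^{\mathsf H}H_ix/(2\gamma N)$. In case (\ref{char1}), take $H_i=kI$. In case (\ref{char2}), take
$$H_i=\begin{bmatrix}\nu&cu_i^{\mathsf H}\\cu_i&kI-(k+\nu)u_iu_i^{\mathsf H}\end{bmatrix}.$$
This matrix acts as $\left[\begin{smallmatrix}\nu&c\\c&-\nu\end{smallmatrix}\right]$ on the span of $(1,0)$ and $(0,u_i)$, and as $kI$ on the orthogonal complement. Its eigenvalues are therefore $\pm k$. Its average over $i$ is block diagonal, with blocks $\nu$ and $(k-\frac{k+\nu}n)I\succeq\nu I$. So Assumption~\ref{ass:cost} holds in both cases, $x^*=0$, and $\gamma\nabla\bar f(\bm x)$ has the blocks $H_ix_i$.

Consider
$$x_i=e^{st}(\xi_0,\xi_1u_i),\qquad z_i=e^{st}(0,\beta\lambda\xi_1u_i/s).$$
Then $\Pi\bm z=0$, so $\bm z^*=0$. The second equation of (\ref{dyn}) holds, and the first reads
$$H_i(\xi_0,\xi_1u_i)=-\big(s\xi_0,\ P(s,\lambda)\xi_1u_i/s\big).$$
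It is satisfied by $(\xi_0,\xi_1)=(0,1)$ in case (\ref{char1}), and by $(\xi_0,\xi_1)=(-c,s+\nu)$ in case (\ref{char2}).
$\hfill\square$

We can now state the exact gain region. For $D>0$, define
$$\Lambda=\frac1{2\beta}\sup_{\omega\ge0}\ \re\sqrt{4\beta\,\jj\omega\,\frac{\ell^2+\jj\omega\mu}{\mu+\jj\omega}-D\omega^2}.$$
This number depends only on $\alpha$, $\beta$, $\mu$ and $\ell$.

\begin{theorem}\label{thm:exact}
Dynamics (\ref{dyn}) converges exponentially on every instance if and only if
\begin{equation}\label{cond}
\gamma^2\ell^2\le\rho^2(\alpha^2-4\beta)\quad\text{and}\quad\gamma\Lambda<\rho.
\end{equation}
If (\ref{cond}) fails, some instance with quadratic costs and a weight-balanced digraph has a nonconstant periodic solution.
\end{theorem}

\textbf{Proof.}
We first rewrite (\ref{cond}). For $\omega\ge0$ and $w\in\mathbb C$, let
$$h(\omega,w)=|w|^2-d\omega^2-(2b-\re w)^2,$$
and write $\sqrt{4\beta w-D\omega^2}=\zeta_1+\jj\zeta_2$. Then ${\rm Im}\,w=\zeta_1\zeta_2/(2\beta)$ and $4b\re w-d\omega^2=\rho^2(\zeta_1^2-\zeta_2^2)$. It follows that
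$$4\beta^2h=(\zeta_1^2-4\beta^2\rho^2)(\zeta_2^2+4\beta^2\rho^2),$$
so $h$ has the sign of $\zeta_1/(2\beta)-\rho$. Taking $\lambda=(\zeta_1+\jj\zeta_2-\jj\alpha\omega)/(2\beta)$ in (\ref{square}), we obtain
\begin{equation}\label{root}
h(\omega,w)=0\ \Longrightarrow\ P(\jj\omega,\lambda)=w,\ \ \re\lambda=\rho.
\end{equation}

Let $W(\omega)=\jj\omega(k^2+\jj\omega\nu)/(\nu+\jj\omega)$ and $\Psi(\omega)=h(\omega,W(\omega))$. Put
\begin{equation}\label{theta}
\theta=\re W(\omega)=\frac{c^2\omega^2}{\omega^2+\nu^2},\ \text{ so that }\ \omega^2=\frac{\nu^2\theta}{c^2-\theta}.
\end{equation}
As $\omega$ runs over $[0,\infty)$, $\theta$ runs over $[0,c^2)$. A direct calculation gives $|W|^2=k^2\omega^2+(k^2-\omega^2)\theta$, and hence
\begin{equation}\label{Psi}
\Psi(\omega)=k^2\theta-(d-k^2+\theta)\omega^2-(2b-\theta)^2.
\end{equation}
Suppose that $k^2\le d$. Rescaling $\omega$ by $\gamma$ shows that $\gamma\Lambda$ is the supremum of $\zeta_1/(2\beta)$ along $w=W(\omega)$. This function of $\omega$ is continuous. Since $W(\omega)=\jj\nu\omega+O(1)$, it tends to $\nu/\sqrt D<\rho$ as $\omega\to\infty$. Thus (\ref{cond}) is equivalent to
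\begin{equation}\label{cond2}
k^2\le d\quad\text{and}\quad\Psi(\omega)<0\ \text{ for all }\omega\ge0.
\end{equation}

\emph{Necessity}: If $k^2>d$, then $h(\omega,-\jj k\omega)=(k^2-d)\omega^2-4b^2$ vanishes at some $\omega>0$. By (\ref{root}), $s=\jj\omega$ solves (\ref{char1}) for some $\lambda$ with $\re\lambda=\rho$. If instead the second part of (\ref{cond2}) fails, then $\Psi$ vanishes at some $\omega>0$, because $\Psi(0)=-4b^2$. In the same way, $s=\jj\omega$ solves (\ref{char2}). In both cases, Lemma~\ref{lem:inst} gives a periodic solution.

\emph{Sufficiency}: Assume (\ref{cond2}), and fix the graph and $m$. Let $\mathcal F_s$ be the set of $F\in\mathcal F$ for which the origin of (\ref{sigma})--(\ref{delta}) is globally exponentially stable. We claim that there is $K>0$ such that
\begin{equation}\label{L2}
\int_0^\infty\|\eta\|^2\,{\rm d}t\le K\|\eta(0)\|^2
\end{equation}
for all $F\in\mathcal F_s$ and all solutions. Steps 1 and 2 prove the claim, and Step~3 deduces that $\mathcal F_s=\mathcal F$.

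\emph{Step 1: Integral inequalities.} If the claim fails, there is a sequence of functions in $\mathcal F_s$, and of corresponding solutions, with $\int_0^\infty\|\eta\|^2=1$ and $\eta(0)\to0$. This normalization is possible because $F\mapsto F(\tau\,\cdot)/\tau^2$ preserves $\mathcal F_s$ and divides solutions by $\tau>0$.

By (\ref{sigma}) and (\ref{lip}), the squared $L^2(0,\infty)$ norms of
$$\bar x,\quad v,\quad\dot v,\quad y,\quad\dot y,\quad g,\quad\dot g$$
are bounded along the sequence. Pass to a subsequence on which they converge, and call the respective limits $X_0$, $X_1$, $X_2$, $Y_0$, $Y_1$, $G_0$, $G_1$. All boundary terms below vanish at $t=\infty$. At $t=0$ they are $O(\|\eta(0)\|^2)$, uniformly in $F$.

Integrating (\ref{avg}) and (\ref{lip}) gives
\begin{align}
X_1+\nu^2X_0&\le c^2Y_0,\label{m1}\\
X_1+G_0&\le k^2(X_0+Y_0),\label{m2}\\
X_2+G_1&\le k^2(X_1+Y_1).\label{m3}
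\end{align}
Integrating $\langle\dot{\bar x},v\rangle$ by parts and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{m4}
X_1^2\le X_0X_2.
\end{equation}
Moreover, $\frac{\rm d}{{\rm d}t}F(\tilde x)=\langle g,\dot y\rangle-\|v\|^2$. Therefore
\begin{equation}\label{popov}
\int_0^\infty\langle g,\dot y\rangle\to X_1,\qquad-\int_0^\infty\langle\dot g,y\rangle\to X_1.
\end{equation}

To use (\ref{net}), let $q=(\beta\bm L)^{-1}\tilde z\in\cC^\perp$. By (\ref{sigma}), $\dot q=y$ and $P(\frac{\rm d}{{\rm d}t},\bm L)q=-g$. Fix a smooth, compactly supported function $\chi$ equal to $1$ near $0$, and extend $q$ to $t<0$ by
$$q(t)=\chi(t)\big(q(0)+t\dot q(0)+\tfrac12t^2\ddot q(0)\big).$$
Then $q$ and its first three weak derivatives lie in $L^2(\mathbb R)$, and their norms on $t<0$ tend to zero along the sequence. Let $\hat q$ be the Fourier transform of $q$, and fix $\sigma\in\mathbb R$. Apply (\ref{net}) to $\jj\omega\hat q(\omega)$ with the parameter $\sigma$, and to $\hat q(\omega)$ with the parameter $\sigma\omega^2$. Plancherel's theorem yields
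\begin{align*}
\int_0^\infty\!\|\dot g-\sigma y\|^2&\ge\int_0^\infty\!\big(d\|\dot y\|^2+4b\sigma\|y\|^2\big)-o(1),\\
\int_0^\infty\!\|g+\sigma\dot y\|^2&\ge(d+4b\sigma)\int_0^\infty\!\|y\|^2-o(1).
\end{align*}
Let $Z=2bY_0-X_1$. Passing to the limit with (\ref{popov}), we find that for every $\sigma\in\mathbb R$,
\begin{align}
(G_1-dY_1)-2\sigma Z+\sigma^2Y_0&\ge0,\label{m5}\\
(G_0-dY_0)-2\sigma Z+\sigma^2Y_1&\ge0.\label{m6}
\end{align}

\emph{Step 2: Contradiction.} Suppose that $Y_0=0$. Then $X_0=G_0=0$ by (\ref{m1}) and (\ref{m2}). The eigenvalues of $\Sigma$ are $-\alpha_1\lambda$ and $-\alpha_2\lambda$, where $\lambda$ runs over the eigenvalues of $\bm L$ on $\cC^\perp$. So $\Sigma$ is a stable linear system whose input tends to zero in $L^2$ and whose initial state tends to zero. Together with $X_0=0$, this gives $\int_0^\infty\|\eta\|^2\to0$, which is false.

Hence $Y_0>0$, and by homogeneity of the inequalities we may take $Y_0=1$. Write $\theta=X_1$ and $d_0=d-k^2\ge0$, so that $Z=2b-\theta$. Taking $\sigma=Z$ in (\ref{m5}) and using (\ref{m3}), we get
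$$Z^2+d_0Y_1+X_2\le k^2\theta.$$
This excludes $\theta=0$. So $X_0>0$ by (\ref{m4}). Put $\Omega=\theta/X_0$. Then $X_2\ge\theta\Omega$ by (\ref{m4}), and thus
\begin{equation}\label{m7}
Z^2+d_0Y_1+\theta\Omega\le k^2\theta.
\end{equation}
Next, (\ref{m6}) implies $G_0\ge d$ and $Z^2\le Y_1(G_0-d)$. By (\ref{m2}),
\begin{equation}\label{m8}
Z^2\le Y_1(k^2X_0-\theta-d_0),
\end{equation}
where the bracket is nonnegative. If $Y_1\ge\Omega$, replace $Y_1$ by $\Omega$ in (\ref{m7}). Otherwise, do so in (\ref{m8}). Both cases give
$$Z^2+(d_0+\theta)\Omega\le k^2\theta.$$
Finally, (\ref{m1}) shows that $\theta<c^2$ and $\Omega\ge\nu^2\theta/(c^2-\theta)$. By (\ref{theta}) and (\ref{Psi}), $\Psi(\omega)\ge0$ at the frequency corresponding to $\theta$. This contradicts (\ref{cond2}) and proves (\ref{L2}).

\emph{Step 3: Homotopy.} Let $\Gamma$ be a common Lipschitz constant of the vector fields (\ref{sigma})--(\ref{delta}), $F\in\mathcal F$. Put $T=16K$ and $\varepsilon=e^{-\Gamma T}/(4T)$. Suppose that $F\in\mathcal F_s$ and $F'\in\mathcal F$ satisfy $\|\nabla F'(x)-\nabla F(x)\|\le\varepsilon\|x\|$ for all $x$. Let $\eta$ and $\eta'$ be their solutions from the same initial state.

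By (\ref{L2}), $\|\eta(t)\|\le\frac14\|\eta(0)\|$ for some $t\le T$. At that time, Gronwall's inequality gives
$$\|\eta'(t)-\eta(t)\|\le\varepsilon te^{\Gamma t}\|\eta(0)\|\le\tfrac14\|\eta(0)\|.$$
So every solution for $F'$ halves its norm within time $T$, and grows by at most the factor $e^{\Gamma T}$ meanwhile. Iterating, we get $\|\eta'(t)\|\le2e^{\Gamma T}2^{-t/T}\|\eta'(0)\|$. Thus $F'\in\mathcal F_s$.

For $F_0(x)=\frac\nu2\|\Pi x\|^2$, we have $\dot{\bar x}=-\nu\bar x$ and $g=0$, so $F_0\in\mathcal F_s$. The segment from $F_0$ to any $F\in\mathcal F$ lies in $\mathcal F$. Dividing it into at least $2k/\varepsilon$ equal parts and applying the preceding argument to each, we conclude that $F\in\mathcal F_s$.
$\hfill\square$

\begin{remark}
Relation (\ref{popov}) is Popov's integral term, the second line of (\ref{lip}) goes back to Yakubovich \cite{yakubovich1965}, and Step~3 adapts the homotopy of Megretski and Rantzer \cite{megretski1997}. Such tools normally give only sufficient conditions. Combined with Theorem~\ref{thm:diss}, they are exact for (\ref{dyn}).
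\end{remark}

The second inequality in (\ref{cond}) can be enclosed between two closed forms.

\begin{corollary}\label{cor}
Let $\gamma^2\ell^2\le\rho^2D$. Then (\ref{cond}) holds if
\begin{equation}\label{suff}
\gamma^2\ell^2\le\beta\rho^2+\tfrac{\sqrt3}2\,\gamma\mu\rho\sqrt D,
\end{equation}
and only if
\begin{equation}\label{nec}
\gamma^2\ell^2<\beta\rho^2+\gamma\mu\rho\sqrt D.
\end{equation}
Consequently, (\ref{cond}) holds for all $\mu\in(0,\ell)$ if and only if
\begin{equation}\label{free}
\gamma^2\ell^2\le\rho^2\min\{\beta,D\}.
\end{equation}
\end{corollary}

\textbf{Proof.}
Put $a=\nu\sqrt d$, $\tau=k^2-\theta\in(\nu^2,k^2]$ and $\delta=b-\theta$. By (\ref{theta}) and (\ref{Psi}), $\Psi=\theta(J-4\delta)-4\delta^2$, where
$$J=\frac{\tau^2-a^2}{\tau-\nu^2}=\tau-\frac{\nu^2(d-\tau)}{\tau-\nu^2}.$$
If (\ref{nec}) fails, then $\tau=a$ is admissible and gives $J=0$ and $\delta\le0$. Hence $\Psi=-4b\delta\ge0$, and (\ref{cond2}) fails.

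Now assume (\ref{suff}), so that $\delta\ge\tau-\frac{\sqrt3}2a$. Since $\Psi(0)<0$, we may take $\theta>0$. Then $J<4\delta$ implies $\Psi<0$. There are three cases.

If $\tau\le a$, then $J\le\tau-a^2/\tau\le4\delta-(\sqrt3\tau-a)^2/\tau$. The first inequality is strict unless $\tau=a$, where the square is positive. So $J<4\delta$.

If $\tau>a$ and $\tau>2\nu^2$, then $J\le2(\tau^2-a^2)/\tau<4(\tau-a)<4\delta$.

If $a<\tau\le2\nu^2$, then $J\le\tau-(d-\tau)\le\tau-\theta$, and $\delta>(1-\frac{\sqrt3}2)\tau>\tau/8$. Hence $\Psi<\theta(4\delta-\theta)-4\delta^2\le0$.

Thus (\ref{cond2}) holds. For the last assertion, note that (\ref{free}) implies (\ref{suff}), and let $\mu\to0$ in (\ref{nec}).
$\hfill\square$

\begin{remark}\label{rem:compare}
Let $\underline r=\min_ir_i$ and $\overline l=\max_il_i$. The proof of \cite[Theorem~2]{li2026} requires
\begin{equation}\label{old}
\gamma<\frac{8\underline\lambda(M)}{D+2\beta}\cdot\frac{\rho\,\underline r\,\mu}{\mu^2+4\overline l\mu+8\overline l^2},
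\end{equation}
where $\underline\lambda(M)$ is the least eigenvalue of
$$M=\frac12\begin{bmatrix}\alpha^3-3\alpha\beta&\alpha^2-2\beta\\\alpha^2-2\beta&\alpha\end{bmatrix}.$$
Since $\det M=\beta D/4$, we have $\underline\lambda(M)\le\beta D/(2\alpha)$. The first factor in (\ref{old}) is then at most $2\min\{\sqrt\beta,\sqrt D\}$. As $\max_il_i/r_i\le\overline l/\underline r$, condition (\ref{free}) alone allows a gain $\gamma$ that is larger by a factor of at least $2+4\overline l/\mu$. Corollary~\ref{cor} also shows that increasing $\alpha$ secures convergence for any given $\beta$, $\gamma$ and graph, whereas the bound (\ref{old}) tends to zero as $\alpha\to\infty$.
\end{remark}

We turn to the speed of convergence. Define
$$\vartheta(\rho)=\frac14\bigg(3+\sqrt{1-\frac{\gamma^2\ell^2}{\beta\rho^2}}\bigg),\qquad\hat\rho=\rho-\frac{2\alpha\gamma\mu}\beta.$$

\begin{theorem}\label{thm:rate}
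Let $\alpha^2>4\beta$.
\begin{enumerate}[i)]
\item If $\gamma\ell\le\hat\rho\min\{\sqrt\beta,\sqrt D\}$, then (\ref{dyn}) converges on every instance with rate $\gamma\mu\,\vartheta(\hat\rho)\ge\frac34\gamma\mu$.
\item Fix $\alpha,\beta,\gamma,\ell,\rho$ with $\gamma\ell<\rho\min\{\sqrt\beta,\sqrt D\}$. Let $\kappa^*(\mu)$ be the supremum of the rates that hold on every instance. Then
$$\kappa^*(\mu)=\gamma\mu\,\vartheta(\rho)+O(\mu^2)\quad\text{as }\mu\to0.$$
\end{enumerate}
\end{theorem}

\textbf{Proof.}
i) Let $\hat b=\beta\hat\rho^2$, $\epsilon=(1-k^2/\hat b)^{1/2}$ and $\sigma=\hat b(1+\epsilon)^2$. Then $k^2+\sigma=2\hat b(1+\epsilon)$, which gives
\begin{equation}\label{sig}
(k^2+\sigma)^2=4\sigma\hat b,\quad k^2+2\sigma=2\vartheta(\hat\rho)(k^2+\sigma).
\end{equation}

We first build a storage function for $\Sigma$. Differentiating (\ref{sigma}) gives $\ddot y+\alpha\bm L\dot y+\beta\bm L^2y=-\dot g$ almost everywhere. For $i=1,2$, let $p_i=\alpha_i\dot y+\beta\bm Ly\in\cC^\perp$. Using $\alpha\alpha_i-\beta=\alpha_i^2$, we find
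$$\dot p_i=-\alpha_i(\dot g+\bm Lp_i),\qquad\alpha\dot y=p_1+p_2-2\beta\bm Ly.$$
Define
\begin{align*}
U&=\hat\rho\big(\sigma\alpha\|y\|^2+\|p_1\|^2/\alpha_1+\|p_2\|^2/\alpha_2\big),\\
Q&=2\sigma\beta\|y\|^2+\|p_1\|^2+\|p_2\|^2.
\end{align*}
By (\ref{accretive}),
$$\dot U\le2\hat\rho\langle p_1+p_2,\sigma y-\dot g\rangle-2\rho\hat\rho Q.$$
Since $\alpha_i>\beta/\alpha$, we have $\hat\rho Q\ge\beta U/\alpha$, and so $2(\rho-\hat\rho)\hat\rho Q\ge4\nu U$. The parallelogram law gives
$$2Q=4\sigma\beta\|y\|^2+\|p_1+p_2\|^2+D\|\dot y\|^2.$$
Completing the square in $p_1+p_2$, we obtain
$$\dot U+4\nu U\le\|\sigma y-\dot g\|^2-\hat\rho^2D\|\dot y\|^2-4\sigma\hat b\|y\|^2.$$
By (\ref{lip}) and $k^2\le\hat\rho^2D$, this implies
\begin{equation}\label{U}
\begin{aligned}
\dot U+4\nu U\le{}&k^2\|v\|^2-2\sigma\langle\dot g,y\rangle\\
&+(\sigma^2-4\sigma\hat b)\|y\|^2.
\end{aligned}
\end{equation}

Next, write $\phi$ for $\phi(\bar x)$, and let $E=\phi-F(\tilde x)+\langle g,y\rangle$. Since $\bar x=\tilde x-y$ and $\nabla F$ is $k$-Lipschitz, $|E|\le\frac k2\|y\|^2$. Differentiation gives
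$$\dot E=\dot\phi+\|v\|^2+\langle\dot g,y\rangle.$$
Also, $\|v+\nabla\phi\|\le k\|y\|$ by (\ref{delta}). With the P{\L} inequality, this yields
\begin{equation}\label{PL}
\begin{aligned}
\|v\|^2+2\dot\phi&=\|v+\nabla\phi\|^2-\|\nabla\phi\|^2\\
&\le k^2\|y\|^2-2\nu\phi.
\end{aligned}
\end{equation}

Consider $V=U+2\sigma E+2(k^2+\sigma)\phi$. From (\ref{U}), (\ref{PL}) and the first identity in (\ref{sig}),
\begin{align*}
\dot V+4\nu U&\le(k^2+2\sigma)(\|v\|^2+2\dot\phi)+(\sigma^2-4\sigma\hat b)\|y\|^2\\
&\le-2\nu(k^2+2\sigma)\phi.
\end{align*}
Because $k\le\hat\rho\sqrt\beta\le\hat\rho\alpha/2$, we have $|2\sigma E|\le U/2$. Hence
\begin{equation}\label{V}
\tfrac12U\le V-2(k^2+\sigma)\phi\le\tfrac32U.
\end{equation}
The second identity in (\ref{sig}) and $\vartheta(\hat\rho)\le1$ now give
\begin{equation}\label{decay}
\dot V\le-2\nu\vartheta(\hat\rho)V.
\end{equation}

By (\ref{V}) and $\phi\ge\frac\nu2\|\bar x\|^2$, a constant multiple of $V$ bounds $\|\bar x\|^2+\|y\|^2+\|\dot y\|^2$. It then bounds $\|\tilde z\|^2$ as well, since $\bm L\tilde z=-\dot y-\alpha\bm Ly-g$. Conversely, (\ref{sigma}), (\ref{lip}) and (\ref{V}) bound $V$ by a multiple of $\|\eta\|^2$. So (\ref{decay}) proves i).

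ii) Part i) applies for small $\mu$ and gives $\kappa^*\ge\nu\vartheta(\rho)-O(\nu^2)$. For the reverse inequality, now let $\epsilon=(1-k^2/b)^{1/2}>0$ and $\lambda=\rho(1+\jj\sqrt{\epsilon^2+2\epsilon})$. Then
$$\beta\lambda^2-k^2=2b\big(-\epsilon+\jj\sqrt{\epsilon^2+2\epsilon}\big)\ne0.$$
So $s=0$ is a simple root of (\ref{char2}) when $\nu=0$. By the implicit function theorem, (\ref{char2}) has a root
$$s=-\nu\,\frac{\beta\lambda^2}{\beta\lambda^2-k^2}+O(\nu^2),$$
which is nonzero for small $\nu>0$. Moreover,
$$\re\frac{\beta\lambda^2}{\beta\lambda^2-k^2}=1-\frac{(1-\epsilon^2)\epsilon}{4(\epsilon^2+\epsilon)}=\frac{3+\epsilon}4=\vartheta(\rho).$$
Lemma~\ref{lem:inst} gives $\kappa^*\le-\re s=\nu\vartheta(\rho)+O(\nu^2)$.
$\hfill\square$

\begin{remark}
The centralized flow $\dot x=-\gamma\nabla\tilde f(x)$ has worst-case rate $\gamma\mu$. In the range of Theorem~\ref{thm:rate}~i), directed communication and local nonconvexity together cost at most a quarter of it. The idea of placing the global cost in the Lyapunov function, so as to obtain gains independent of $\mu$, appears in \cite{yi2022} for undirected graphs. As there, (\ref{decay}) uses only the P{\L} inequality. If $\tilde f$ merely has a minimizer and satisfies this inequality with constant $\mu$, the cost gap $\phi$ and the squared disagreement $\|y\|^2$ are still $O(e^{-2\gamma\mu\vartheta(\hat\rho)t})$.
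\end{remark}

\section{Numerical example}

In this section, we compare the bounds for $\alpha=5$ and $\beta=1$, the gains used in the experiments of \cite{li2026}. All numbers are evaluations of the formulas above, not simulation results.

Take $\rho=1$. The bound (\ref{old}) also depends on the size of the network. We evaluate it for five agents on a balanced digraph with equal Lipschitz constants, so that $\underline r=1/5$, $\overline l=\ell/5$ and $\underline\lambda(M)\approx0.0914$. Table~\ref{tab} lists the resulting limits on $\gamma\ell$. The exact threshold of Theorem~\ref{thm:exact} lies between the last two columns.

\begin{table}[htbp]
\centering
\caption{Limits on $\gamma\ell$ for $\alpha=5$ and $\beta=\rho=1$.}
\label{tab}
\begin{tabular}{cccc}
\toprule
$\mu/\ell$&Bound of \cite{li2026}&Suff.\ (\ref{suff})&Nec.\ (\ref{nec})\\
\midrule
$10^{-1}$&$1.6\times10^{-3}$&$1.217$&$1.256$\\
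$10^{-2}$&$1.9\times10^{-4}$&$1.020$&$1.024$\\
$10^{-3}$&$2.0\times10^{-5}$&$1.001$&$1.003$\\
\bottomrule
\end{tabular}
\end{table}

For $\mu/\ell=10^{-3}$ and $\gamma\ell=0.8$, we have $\hat\rho=0.992$. Theorem~\ref{thm:rate} then guarantees the rate $0.897\gamma\mu$ on every instance. For comparison, $\kappa^*(\mu)/(\gamma\mu)$ tends to $0.9$ as $\mu\to0$.

\section{Conclusion}

We determined the exact gain region of the primal-dual algorithm over strongly connected digraphs, for smooth local costs with a strongly convex sum. Quadratic problems on directed tori are extremal for every condition number. We also identified the worst-case rate to first order in the strong convexity modulus. Exactness here refers to the class of all digraphs with a given connectivity bound, and a particular graph may tolerate larger gains. The gain region of a fixed graph, and the exact worst-case rate at a fixed condition number, are not settled here.

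\end{document}
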